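# Linear versus Nonlinear Encoders: Efficient Causal Mediation Analysis in Compositional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When confounders and mediators are latent and measured by many noisy nonlinear proxies, natural effects are often estimated by encoding the proxies and treating the codes as the factors. Available guarantees either deteriorate with the latent dimension or assume that the fitted encoder recovers the factors and preserves the structure of the nuisance functions. We derive guarantees from conditions on the model alone. We assume a bounded outcome, overlap, exogenous sub-Gaussian errors and pervasive Lipschitz loadings. The loadings and nuisance functions are compositional in the true factors, with dimension-adjusted smoothness above $1/2$. If the loadings are also smooth on average and the factors have full support, a fixed number of ordinary principal components followed by ReLU least squares attains the oracle efficiency bound. This holds in every fixed latent dimension, once the numbers of proxies $p,q$ outgrow $\sqrt n$. Without the two extra conditions, an autoencoder attains the bound when $p,q\gg\sqrt n\log n$. In that larger model there are laws under which every linear encoder of bounded rank shifts the estimand by at least order $q^{-2/(\bar q+2)}$, where $\bar q$ is the latent mediator dimension. The threshold $\sqrt n$ cannot be improved in either model, nor can the threshold $1/2$ when $\bar q$ is large enough.

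## 1 Introduction

Mediation analysis splits a treatment effect into a part carried by intermediate variables and a remainder (Pearl, 2001; Imai et al., 2010). In molecular studies, mediators and confounders are often seen only through thousands of noisy measurements that depend on them nonlinearly. Bo, Mukherjee and Ghassami (2026) describe this setting by two nonlinear factor models. Their method, MediEncoder, learns codes with a coupled autoencoder and inserts them into the efficient influence function. They prove asymptotic normality with the variance of an oracle who observes the factors.

That guarantee rests on two conditions on the *fitted* encoder. First, the codes must lie within $o(n^{-1/4})$ of a transformation $\nu$ of the factors that has a Lipschitz left inverse. Second, the nuisance functions composed with $\nu^{-1}$ must be learnable fast enough, which is obtained by assuming that they are hierarchical compositions. The second condition is what removes the curse of dimensionality, and an unknown change of coordinates need not preserve it. Results that avoid such conditions assume linear loadings (Fan et al., 2025), or use local smoothing, whose rate deteriorates with the latent dimension (Feng, 2026; Deaner et al., 2026); see Appendix A. Two questions remain. Does oracle inference follow from compositional structure in the model itself? Does it require a nonlinear encoder?

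We answer the first question affirmatively. For the second, we show that principal component analysis (PCA) suffices when the loadings are smooth on average. The main obstacle is that a principal component averages many different compositional functions, and the nuisance regressions involve the inverse of this average. Averaging can lower the dimension-adjusted smoothness almost to $1/2$. However, if the smoothness starts above $1/2$, it stays strictly above $1/2$, and inversion costs only logarithmic factors. This is exactly enough for efficient inference.

Under the assumptions stated below, the paper makes four contributions. **(i)** PCA recovers nonlinear factors up to a bi-Lipschitz map and yields oracle-efficient inference (Proposition 1 and Theorem 1). **(ii)** For merely Lipschitz loadings, an autoencoder with a possibly overspecified bottleneck is oracle efficient, with no assumption on the fitted representation (Theorem 2). **(iii)** For such loadings, linear codes can suffer a curse of dimensionality in the number of proxies (Theorem 3). **(iv)** A lower bound matches our rates up to $n^{o(1)}$ when the latent dimension is large enough. It shows that complex loadings can rule out root-$n$ inference even with noiseless proxies and a known outcome model (Theorem 4).

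## 2 Model Description

We observe $n$ independent copies of $(X,A,M,Y)$, where $A\in\{0,1\}$, $Y\in[0,1]$, and
$$X=\phi_X(f_X)+u_X\in\mathbb R^p,\qquad M=\phi_M(f_M)+u_M\in\mathbb R^q. \tag{1}$$
The factors $f_X\in[0,1]^{\bar p}$ and $f_M\in[0,1]^{\bar q}$ are latent, and $f=(f_X,f_M)$. The dimensions $\bar p,\bar q$ are fixed, while $p,q$ may grow arbitrarily fast with $n$. The nuisance functions are
$$\pi_1=\Pr(A=1\mid f_X),\quad \rho=\Pr(A=1\mid f),\quad \mu_1=E(Y\mid A=1,f),\quad \mu_{10}=E(\mu_1\mid A=0,f_X).$$
The target is $\theta_0=E\mu_{10}(f_X)$. Under consistency, positivity and sequential exchangeability at the level of the factors, it equals the cross-world mean $EY^{(1,f_M^{(0)})}$. The natural indirect and direct effects are then $EY^{(1)}-\theta_0$ and $\theta_0-EY^{(0)}$. Put
$$\Psi=\mu_{10}+\frac{1-A}{1-\pi_1}(\mu_1-\mu_{10})+\frac{A(1-\rho)}{(1-\pi_1)\rho}(Y-\mu_1). \tag{2}$$
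When the factors are observed, $\Psi-\theta_0$ is the nonparametric efficient influence function (Tchetgen Tchetgen and Shpitser, 2012). We call $\sigma_{\rm eff}^2=\operatorname{Var}\Psi$ the oracle efficiency bound.

For $v,w\in\mathbb R^N$, let $\|v\|$ be the Euclidean norm, and let $\langle v,w\rangle=v^\top w/N$ and $|v|=\|v\|/\sqrt N$ be the normalized inner product and norm. The sample mean is $\mathbb P_n$.

A *network* is a directed acyclic graph whose hidden nodes apply an affine map followed by the ReLU or the identity. Its output node is affine, and all its parameters lie in $[-1,1]$. Its *size* is the number of edges and non-input nodes.

**Definition 1 (Index).** Let $\mathcal A(\gamma,B)$ be the set of functions on a given cube that are bounded by $B$, are $B$-Lipschitz, and have the following property. For each $\epsilon\in(0,1/2]$, the function is uniformly within $\epsilon$ of a network of depth at most $B\log^B(e/\epsilon)$ and size at most $B\epsilon^{-1/\gamma}\log^B(e/\epsilon)$. A family of functions has *index* $\gamma$ if it lies in $\mathcal A(\gamma,B)$ for some $B$.

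A hierarchical composition model built from bounded $\beta$-Hölder functions of $t$ variables, with $\beta\ge1$, has index $\min\beta/t$ (Lemma 1). This minimum is its dimension-adjusted smoothness. Fix $\gamma>0$ and $B\ge2$.

**Assumption 1 (Errors).** The vectors $u_X$, $u_M$ and $(f,A,Y)$ are mutually independent. Each error vector satisfies $E\exp(v^\top u)\le\exp(B\|v\|^2/2)$ for all $v$.

**Assumption 2 (Loadings).** For $\phi\in\{\phi_X,\phi_M\}$, every coordinate $\phi_j$ lies in $\mathcal A(\gamma,B)$, and $|\phi(x)-\phi(x')|\ge\|x-x'\|/B$ for all $x,x'$.

**Assumption 3 (Nuisance functions).** As functions of the true factors, $\pi_1,\rho,\mu_1,\mu_{10}$ lie in $\mathcal A(\gamma,B)$. Also, $\pi_1,\rho\in[1/B,1-1/B]$.

Let $\mathcal M$ be the set of laws satisfying these assumptions. Errors may be correlated across proxies, and each proxy may have its own unknown compositional structure. The inequality in Assumption 2 is the nonlinear form of pervasiveness.

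## 3 Proposed Method

Let $\gamma_0=\min(\gamma,1/2)$, and set
$$D=\lceil\exp\{(\log\log n)^2\}\rceil,\qquad S=\lceil n^{1/(2\gamma_0+1)}/D^2\rceil .$$
Thus $D=n^{o(1)}$ eventually exceeds every power of $\log n$, and one choice of $S$ serves for all $\gamma>1/2$. Let $\mathcal N$ be the finite set of networks of size at most $S$ and depth at most $D$ whose parameters are multiples of $n^{-3D}$. The input dimension will be clear from context. Fix a working dimension $k\le\min(p,q)$.

**Algorithm 1.**

1. Encode the covariates in one of the following two ways, obtaining $Z_{X,i}$. Separately encode the mediators in the same way, obtaining $Z_{M,i}$.

   - *PCA.* Let $w_1,\dots,w_k$ be orthogonal leading eigenvectors of $\hat\Sigma=(np)^{-1}\sum_iX_iX_i^\top$, with $|w_l|=1$. Let $Z_{X,i}$ be $(\langle w_l,X_i\rangle)_{l\le k}$, clipped to $[-B,B]^k$. The regression class is $\mathcal N$.
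   - *Autoencoder.* Let $\Gamma=\{0,1/n,\dots,1\}^k$. Minimize $\sum_i|X_i-h(y_i)|^2$ over decoders $h\in\mathcal N^p$ and codes $y_i\in\Gamma$. Draw a list $J$ of $K=\lceil\log^2n\rceil$ independent uniform indices from $\{1,\dots,p\}$. Let $Z_{X,i}=\hat h_J(\hat y_i)$ be the corresponding reconstructed coordinates. For $a\in\mathcal N^K$, put $T_a(z)=\arg\min_{y\in\Gamma}|z-a(y)|$, with ties broken by a fixed rule. The regression class consists of the functions $g(T_a(z_X))$ and $g(T_a(z_X),T_b(z_M))$, with $g\in\mathcal N$ and $a,b\in\mathcal N^K$.

2. Write $Z=(Z_X,Z_M)$. By least squares over the regression class clipped to $[1/B,1-1/B]$, regress $A$ on $Z_X$ to get $\hat\pi_1$, and $A$ on $Z$ to get $\hat\rho$.

3. With the class clipped to $[0,1]$, regress $Y$ on $Z$ among the treated to get $\hat\mu_1$. Then regress $\hat\mu_1(Z)$ on $Z_X$ among the controls to get $\hat\mu_{10}$.

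4. Substitute these fits in (2) to get $\hat\Psi_i$. Return their sample mean $\hat\theta$ and sample variance $\hat\sigma^2$.

Neither version uses sample splitting or an alignment penalty. In the autoencoder, the encoder is the best response to the fitted decoder and is not restricted to a network class.

## 4 Theoretical Analysis

Constants $c,C$ may depend on the fixed parameters of the model and on $k$, but never on $n,p,q$. With $d=\max(\bar p,\bar q,2)$, define
$$\bar\gamma=\begin{cases}\gamma,&\gamma\le1/2,\\[2pt] \dfrac12+\dfrac{2\gamma-1}{2\gamma d},&\gamma>1/2,\end{cases}\qquad \delta_n=(S/D)^{-\bar\gamma},\qquad r_n=\delta_n^2+\frac{SD\log^3n}{n}.$$
Then $\bar\gamma\le\min(\gamma,1)$, and
$$r_n=o(n^{-1/2})\ \text{ if }\gamma>1/2,\qquad r_n=n^{-2\gamma/(2\gamma+1)+o(1)}\ \text{ if }\gamma\le1/2. \tag{3}$$

PCA needs one further assumption. Fix $\alpha\in(0,1]$. Balls below are centered in the latent cube and intersected with it.

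**Assumption 4 (Average smoothness and full support).** Every ball of radius $r\le1$ contains $f_X$ with probability at least $(r/B)^B$. For each such ball there is a matrix $L$ such that, for all $x,x'$ in the ball,
$$|\phi_X(x)-\phi_X(x')-L(x-x')|\le\omega(r)\|x-x'\|,\qquad \omega(r)=B(r+1/p)^\alpha .$$
The same holds for $f_M$ and $\phi_M$, with $q$ in place of $p$.

The smoothness requirement holds when the loadings have uniformly Hölder gradients. It also allows kinks that are spread out. For example, it holds for $\phi_j(x)=\max(0,a_j^\top x-b_j)$ with $\|a_j\|\le1$, provided each ball of radius $r$ meets at most a fraction $\omega(r)^2$ of the hyperplanes $a_j^\top x=b_j$. Let $\mathcal M_{\rm s}\subset\mathcal M$ be the set of laws that also satisfy Assumption 4.

**Proposition 1 (Factor recovery by PCA).** There is a constant $k_0$ with the following property. Fix $k\ge k_0$, let $p$ exceed a sufficiently large constant, and let the law belong to $\mathcal M_{\rm s}$. Define $\nu_X(x)=(\langle w_l,\phi_X(x)\rangle)_{l\le k}$. Then
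$$E\,\mathbb P_n\|Z_X-\nu_X(f_X)\|^2\le C(1/p+1/n).$$
With probability at least $1-C/n$, the map $\nu_X$ has a left inverse $\psi_X:[-B,B]^k\to[0,1]^{\bar p}$ whose coordinates lie in $\mathcal A(\bar\gamma,C)$. In particular, this inverse is Lipschitz. The same statements hold for the mediators.

Our main result follows from this proposition.

**Theorem 1 (PCA is oracle efficient).** Fix $k\ge k_0$. For all large $n$, the PCA version of Algorithm 1 satisfies
$$\sup_{\mathcal M_{\rm s}}E|\hat\theta-\mathbb P_n\Psi|\le C\Big(r_n+\frac1p+\frac1q\Big).$$
Suppose that $\gamma>1/2$ and $\min(p,q)/\sqrt n\to\infty$. Then, whatever the fixed latent dimensions,
$$\sqrt n(\hat\theta-\theta_0)/\hat\sigma\Longrightarrow N(0,1),\qquad \hat\sigma-\sigma_{\rm eff}\to0\ \text{ in probability}, \tag{4}$$
uniformly over laws in $\mathcal M_{\rm s}$ with $\sigma_{\rm eff}$ bounded away from zero.

**Remark 1.** Some loss from $\gamma$ to $\bar\gamma$ is inherent in averaging. ReLU ridge functions have every index, but their symmetric convex hull in dimension $d$ has $L_2$ metric entropy of order $\epsilon^{-2d/(d+3)}$ (Siegel and Xu, 2024). Its index is therefore at most $1/2+3/(2d)$. Efficient inference survives because it needs only an index above $1/2$.

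The autoencoder does not need Assumption 4.

**Theorem 2 (Lipschitz loadings).** Fix $k\ge\max(\bar p,\bar q)$. For all large $n$, the autoencoder version of Algorithm 1 satisfies
$$\sup_{\mathcal M}E|\hat\theta-\mathbb P_n\Psi|\le C\Big(r_n+\frac{\log n}p+\frac{\log n}q\Big).$$
If $\gamma>1/2$ and $\min(p,q)/(\sqrt n\log n)\to\infty$, then (4) holds uniformly over laws in $\mathcal M$ with $\sigma_{\rm eff}$ bounded away from zero.

**Remark 2.** Suppose that $E(Y\mid A=a,f_X)\in\mathcal A(\gamma,B)$ for $a=0,1$. With the mediator omitted, both theorems apply to $EY^{(1)}$ and $EY^{(0)}$, and hence to the natural effects.

**Remark 3.** The condition on $\mu_{10}$ can be derived from a structural equation. Suppose that $f_M=h_A(f_X,U)$, where $U$ is independent of $(A,f_X)$ and the coordinates of every $h_0(\cdot,u)$ lie in $\mathcal A(\gamma,B)$. Then $\mu_{10}(x)=E\mu_1(x,h_0(x,U))$ is an average of functions of index $\gamma$. By Lemma 2 it has index $\bar\gamma$, which exceeds $1/2$ whenever $\gamma$ does.

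Outside $\mathcal M_{\rm s}$, nonlinear encoding makes a real difference. For $W\in\mathbb R^{q\times k}$, let $\theta(W)$ be the mediation functional computed with $W^\top M$ in place of $f_M$. This is the target of a procedure that treats the linear code as the mediator.

**Theorem 3 (Failure of linear codes).** Let $\gamma>0$, let $B$ be sufficiently large, and let $p\ge\bar p$. There is $c>0$, depending only on $\bar q$, such that the following holds whenever $1\le k\le cq^{2/\bar q}$. Some law in $\mathcal M$, with randomized treatment and standard Gaussian errors, satisfies
$$\theta(W)-\theta_0\ge c\,(kq)^{-2/(\bar q+2)}\qquad\text{for every }W\in\mathbb R^{q\times k}.$$

The bound applies even if $W$ is chosen with full knowledge of the law. For bounded $k$, a bias of $o(n^{-1/2})$ throughout $\mathcal M$ thus requires $q\gg n^{(\bar q+2)/4}$. The autoencoder needs only $q\gg\sqrt n\log n$.

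The last result concerns all estimators based on the raw data.

**Theorem 4 (Minimax lower bound).** Let $B$ be sufficiently large, $p\ge\bar p$ and $q\ge\bar q$. If $\gamma<1/2$, assume also that $\bar q\ge2\lceil2/\gamma\rceil+1$. Then
$$\inf_{\tilde\theta}\sup_{\mathcal M_{\rm s}}E|\tilde\theta-\theta_0|\ge c\Big(n^{-1/2}+n^{-2\gamma/(2\gamma+1)}+\frac1p+\frac1q\Big). \tag{5}$$
Moreover:

(a) Two laws in $\mathcal M_{\rm s}$ have the same observed distribution and values of $\theta_0$ that differ by at least $c/\min(p,q)$.

(b) If $\gamma<1/2$, the bound $cn^{-2\gamma/(2\gamma+1)}$ holds on a submodel in which the errors vanish and the law of $(A,Y)$ given $f$ is known.

Under these conditions, Theorems 2 and 4 show that (5) is the minimax rate over both models, up to a factor $n^{o(1)}$. Coupling the two encoders therefore cannot improve its exponents. For $\gamma>1/2$, Theorem 1 and part (a) show that uniform inference of the form (4) over $\mathcal M_{\rm s}$ is possible if and only if $\min(p,q)/\sqrt n\to\infty$. Part (b) shows that an exact, left-invertible representation of the factors does not by itself permit root-$n$ inference.

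## 5 Conclusion

In the models studied here, compositional structure in the loadings and nuisance functions gives oracle-efficient mediation analysis in any fixed latent dimension. Principal components suffice when the loadings are smooth on average and the factors have full support. An autoencoder also handles loadings that oscillate at fine scales, where linear codes can fail.

**Limitations and future work.** The results are asymptotic and concern global least-squares minimizers. The constants, including $k_0$, may grow quickly with the latent dimension. Discontinuous loadings, such as the Haar loadings in the simulations of Bo et al. (2026), are not covered. Theorem 3 bounds the shift in the estimand and does not exclude procedures that model and correct the error in a linear code. Theorem 4 is a worst-case statement. Its terms $1/p$ and $1/q$ use correlated errors, and subclasses such as Hölder balls admit faster higher-order estimators when the factors are observed (Liu et al., 2017). At $\gamma=1/2$ we determine the exponent but do not settle root-$n$ estimability.

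# Appendix

## A Related Work

**Causal inference with factor models.** The condition $\sqrt n/p\to0$ is familiar from linear factor-augmented regression (Bai and Ng, 2006). For linear loadings, Fan and Liao (2022), Fan and Gu (2024) and Fan et al. (2025) develop projection-based factor estimates and combine them with neural networks. Theorem 1 shows that a procedure of this kind remains efficient with nonlinear loadings. Feng (2026) and Deaner et al. (2026) treat nonlinear loadings by local PCA and by matching. They need no compositional structure, and their rates are those of local smoothing. Mediation with neural nuisance estimates is studied by Xu et al. (2022), and with high-dimensional surrogates by Yadav et al. (2026). Lemma 5 adapts the usual second-order remainder argument, without sample splitting as in Farrell et al. (2021).

**Encoders.** Isomura and Toyoizumi (2018) and Whiteley et al. (2022) observe in other settings that PCA can retain nonlinear latent structure. Xiu and Shen (2024) give reconstruction guarantees for autoencoders in nonlinear factor models, and our bound (8) is of that type.

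**Approximation and lower bounds.** Network rates for compositions are due to Schmidt-Hieber (2020) and Kohler and Langer (2021). Lemma 2 is a multilevel form of Maurey's sampling argument; see Barron (1993), Makovoz (1996) and Carl et al. (1999). Inversion by fixed-point iteration is used by Behrmann et al. (2019). The proof of Theorem 4(b) combines the mixture method of Robins et al. (2009) with the second-moment calculation for rank-one signals (Montanari et al., 2015).

## B Averaging and Inversion

In this appendix, $\Lambda$ denotes a quantity bounded by $C\log^C(e/\epsilon)$, which may change between occurrences. Multiplication by a constant $t\ge2$ costs $O(\log t)$ nodes, by repeated doubling. Clipping to a fixed cube has bounded cost.

**Lemma 1.**

(a) For $\beta\ge1$, a $\beta$-Hölder ball on a $t$-dimensional cube has index $\beta/t$.

(b) Sums and compositions of boundedly many functions of index $\gamma$ have index $\gamma$.

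(c) We have $\log\#\mathcal N\le CSD\log n$. For large $n$, every member of a given family of index $\bar\gamma$ is uniformly within $2\delta_n$ of a member of $\mathcal N$.

*Proof.* Theorem 5 of Schmidt-Hieber (2020) states that, for all large $N$ and all $j\ge1$, each function in the Hölder ball is uniformly within $C(N^{-\beta/t}+N2^{-j})$ of a network of depth $O(j)$ with $O(Nj)$ nonzero parameters in $[-1,1]$. This gives (a).

For (b), compose the approximating networks, clipping inner outputs to the outer domain. The errors add up to a constant factor, because the exact functions are Lipschitz.

For (c), there are at most $(S+1)^{CS}$ architectures, each with at most $(2n^{3D}+1)^S$ parameter choices. Apply Definition 1 with $\epsilon=\delta_n\ge1/n$. For large $n$, the resulting network has depth at most $D$ and size at most $S$. By induction on depth, rounding its parameters changes its output by at most $CD(S+1)^Dn^{-3D}\le1/n$. ∎

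**Lemma 2 (Averaging).** On a unit cube of dimension at most $d$, the closed convex hull of $\mathcal A(\gamma,B)$ has index $\bar\gamma$.

*Proof.* Boundedness and the Lipschitz property pass to the closed convex hull. It suffices to approximate $\bar h=\int h\,d\lambda(h)$, where $\lambda$ is a finitely supported probability measure. Put $j_1=\lceil\log_2(1/\epsilon)\rceil$ and fix $0\le j_0\le j_1$.

Let $h_{j_0}$ be the piecewise linear interpolant of $h$ on the standard triangulation of mesh $2^{-j_0}$. Its error is at most $C2^{-j_0}$. The basis function at a vertex $v$ is
$$\max\{0,\ 1+\min(0,\min_lt_l)-\max(0,\max_lt_l)\},\qquad t=2^{j_0}(x-v);$$
see Yarotsky (2018). Hence any piecewise linear function on this triangulation with bounded values is a network of size $\Lambda2^{j_0d}$ and depth $\Lambda$.

For $j_0<j\le j_1$, let $h_j$ be the network of Definition 1 with error $2^{-j}$, and put $\Delta_jh=h_j-h_{j-1}$. This increment is bounded by $C2^{-j}$ and is $e^\Lambda$-Lipschitz. Draw $N_j$ independent functions $h^{(j,i)}$ from $\lambda$. Apply Hoeffding's inequality on a grid of mesh $\epsilon e^{-\Lambda}/j_1$, whose log-cardinality is polylogarithmic in $1/\epsilon$. For a suitable $N_j\le\Lambda4^{j_1-j}$, some draw satisfies
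$$\Big\|\frac1{N_j}\sum_i\Delta_jh^{(j,i)}-\int\Delta_jh\,d\lambda\Big\|_\infty\le C\epsilon/j_1 .$$
Therefore $\bar h$ is within $C\epsilon$ of
$$\int h_{j_0}\,d\lambda+\sum_{j_0<j\le j_1}\frac1{N_j}\sum_i\Delta_jh^{(j,i)}.$$

All the interpolants in this expression merge into one bounded piecewise linear function on the same triangulation. The expression is thus a network of depth $\Lambda$ and size at most
$$\Lambda\Big(2^{j_0d}+\sum_{j_0<j\le j_1}4^{j_1-j}2^{j/\gamma}\Big).$$
If $\gamma\le1/2$, take $j_0=0$. The last summand is the largest, and the size is at most $\Lambda\epsilon^{-1/\gamma}$. If $\gamma>1/2$, take $j_0=\lfloor2j_1/(d+2-1/\gamma)\rfloor\le j_1$. The summands decrease, and the size is at most $\Lambda\epsilon^{-2d/(d+2-1/\gamma)}=\Lambda\epsilon^{-1/\bar\gamma}$. ∎

**Lemma 3 (Inversion).** Let $\nu:[0,1]^{\bar p}\to[-B,B]^k$ have coordinates in $\mathcal A(\bar\gamma,B')$ and satisfy $\|\nu(x)-\nu(x')\|\ge c_1\|x-x'\|$. Suppose that on each ball of radius $r\le1$, $\nu$ differs from a linear map by an $\omega(r)$-Lipschitz map. If $p\ge p_0$, then $\nu$ has a left inverse $\psi:[-B,B]^k\to[0,1]^{\bar p}$ with coordinates in $\mathcal A(\bar\gamma,C)$. Here $p_0$ and $C$ depend only on the constants in the hypotheses.

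*Proof.* We first construct a smooth approximate inverse. Let $\chi_a(z)=\chi(z/r-a)$, $a\in\mathbb Z^k$, be a smooth partition of unity, with $\chi$ supported in $[-1,1]^k$. For each $a$ whose support meets the range of $\nu$, choose $x_a$ with $\nu(x_a)$ in that support. Then $\chi_a\circ\nu$ is supported within distance $2\sqrt k\,r/c_1$ of $x_a$.

Let $L_a$ be the linear map for the ball of radius $r'=3\sqrt k\,r/c_1$ about $x_a$. If $r'\le1$ and $\omega(r')\le c_1/2$, then $L_a$ is injective and its pseudoinverse has norm at most $2/c_1$. Define
$$\psi_0(z)=\sum_a\chi_a(z)\{x_a+L_a^+(z-\nu(x_a))\}.$$
Its error on the range of $\nu$ is
$$R(x):=\psi_0(\nu(x))-x=\sum_a\chi_a(\nu(x))\,L_a^+\{\nu(x)-\nu(x_a)-L_a(x-x_a)\}.$$
On the ball about $x_a$, the last expression in braces is $\omega(r')$-Lipschitz and bounded by $r'\omega(r')$. The factor $\chi_a\circ\nu$ is $(C/r)$-Lipschitz, and at most $3^k$ terms are nonzero near any point. Since the cube is convex, $R$ is $C\omega(r')$-Lipschitz, with $C$ independent of $r$. Fix $r$ small and $p_0$ large so that this constant is at most $1/2$.

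With $r$ fixed, the derivatives of $\psi_0$ of each order are uniformly bounded. By Lemma 1, the coordinates of $\psi_0$ and $R$ have index $\bar\gamma$.

Let $\Pi$ denote clipping to $[0,1]^{\bar p}$, and let $\psi(z)$ be the fixed point of the contraction
$$x\mapsto\Pi\{\psi_0(z)-R(x)\}.$$
Then $\psi(\nu(x))=x$, and the Lipschitz constant of $\psi$ is at most twice that of $\psi_0$. Run this iteration from $x_0=0$, replacing $\psi_0$ and $R$ by networks with error $\epsilon$. The iterates satisfy
$$\|x_{t+1}-\psi(z)\|\le\tfrac12\|x_t-\psi(z)\|+C\epsilon .$$
After $O(\log(1/\epsilon))$ steps we have a network with error $C\epsilon$, depth $\Lambda$ and size $\Lambda\epsilon^{-1/\bar\gamma}$. ∎

## C Proof of Proposition 1

We drop the subscript $X$.

**Every secant direction has a large second moment.** For $x\ne x'$, put
$$v=\frac{\phi(x)-\phi(x')}{|\phi(x)-\phi(x')|},\qquad h(y)=\langle v,\phi(y)\rangle .$$
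The function $h$ is $B$-Lipschitz, and $h(x)-h(x')\ge\|x-x'\|/B$. Choose a constant $r_0\le1/2$ such that $\omega(r_0)\le1/(4B\sqrt{\bar p})$ for all large $p$. Subdividing the segment from $x$ to $x'$ gives distinct points $y,y'$ within distance $r_0$ such that $h(y)-h(y')\ge\|y-y'\|/B$.

On the ball of radius $r_0$ about $y$, Assumption 4 shows that $h$ differs from a linear function $z\mapsto g^\top z$ by an $\omega(r_0)$-Lipschitz function. Hence $\|g\|\ge3/(4B)$, and some coordinate of $g$ has absolute value at least $3/(4B\sqrt{\bar p})$. Move from $y$ by $r_0$ along that coordinate, in a direction that stays in the cube. This changes $h$ by at least $r_0/(2B\sqrt{\bar p})$.

Thus $|h|\ge r_0/(4B\sqrt{\bar p})$ at some point, and $|h|$ is at least half this value on a ball of fixed radius. The support condition gives $Eh(f)^2\ge c_0$, where $c_0>0$ does not depend on $x,x',p,k$. Put $\Sigma=E\hat\Sigma$. Since $u$ is centered and independent of $f$,
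$$\langle v,\Sigma v\rangle=E\langle v,X\rangle^2\ge c_0 .$$

**The leading eigenvectors separate all points.** We have $\operatorname{tr}\Sigma=E|X|^2\le2B^2$ and $E\|\hat\Sigma-\Sigma\|_F^2\le E|X|^4/n\le C/n$. So, with probability at least $1-C/n$, we have $\|\hat\Sigma-\Sigma\|_{\rm op}\le c_0/4$. Take $k_0=\lceil8B^2/c_0\rceil$. On this event, every eigenvalue of $\hat\Sigma$ after the $k$th is at most $2B^2/k+c_0/4\le c_0/2$. Hence, simultaneously for all secant directions $v$,
$$\tfrac34c_0\le\langle v,\hat\Sigma v\rangle\le(2B^2+c_0)\sum_{l\le k}\langle w_l,v\rangle^2+\tfrac12c_0 .$$
Together with pervasiveness, this gives $\|\nu(x)-\nu(x')\|\ge c_1\|x-x'\|$.

**The inverse.** Since $p^{-1}\sum_j|w_{lj}|\le1$, each $\nu_l$ is a convex combination of $0$ and the functions $\pm\phi_j$. By Lemma 2 it has index $\bar\gamma$. Bessel's inequality, $\sum_l\langle w_l,v\rangle^2\le|v|^2$, transfers the smoothness condition in Assumption 4 from $\phi$ to $\nu$. Lemma 3 now gives the left inverse.

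**The noise.** Let $U$ be the $n\times p$ error matrix. For Euclidean unit vectors $a,b$, the variable $a^\top Ub$ is sub-Gaussian with parameter $B$. A union bound over $1/4$-nets of the two spheres gives $E\|U\|_{\rm op}^2\le C(n+p)$. Clipping can only reduce the distance to $\nu(f)\in[-B,B]^k$. Therefore
$$\mathbb P_n\|Z-\nu(f)\|^2\le k\|U\|_{\rm op}^2/(np),$$
and taking expectations complet the proof. ∎

## D Proofs of Theorems 1 and 2

**Lemma 4.** Let $e\in\mathbb R^N$ satisfy $E\exp(v^\top e)\le\exp(B\|v\|^2/2)$ for all $v$. If a random vector $\hat v$, possibly dependent on $e$, takes values in a fixed finite set $\mathcal V$, then for every $c>0$,
$$E|\langle e,\hat v\rangle|\le cE|\hat v|^2+\frac{B\log(2\#\mathcal V)}{2cN}.$$

*Proof.* With $\lambda=2c/B$, we have $E\exp\{\lambda(\pm e^\top v-c\|v\|^2)\}\le1$. Sum over $v$ and the two signs, and apply Jensen's inequality. ∎

Below, functions are identified with their vectors of $n$ sample values. True nuisance functions are evaluated at the factors, and members of the regression class at the codes.

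**Lemma 5.** In either version of Algorithm 1, let $H\ge1$ bound the log-cardinality of the regression classes. Suppose that $E\min_g|g-\eta|^2\le\Delta$ for each nuisance function $\eta$, with the minimum over its regression class. Then
$$E|\hat\theta-\mathbb P_n\Psi|+E\,\mathbb P_n(\hat\Psi-\Psi)^2\le C(\Delta+H/n).$$

*Proof.* Write $\mu=\mu_1$ and $m=\mu_{10}$, and put
$$e_1=A-\pi_1,\quad e_2=(1-A)(\mu-m),\quad e_3=A-\rho,\quad e_4=A(Y-\mu).$$
Throughout, condition on the random index lists, if any. Given all $(f_{X,i},u_{X,i})$, the codes $Z_{X,i}$ are fixed, and each of $e_1,e_2$ has independent centered entries in $[-1,1]$. Given all factors and errors, all codes are fixed, and the same holds for $e_3,e_4$.

Applying Lemma 4 conditionally gives, for every $c>0$,
$$E|\langle e_j,v\rangle|\le cE|v|^2+CH/(cn). \tag{6}$$
This holds for any fixed expression $v$ in the true nuisance functions and boundedly many data-dependent members of the regression classes. For $j=1,2$, the expression must involve only functions of $(f_X,Z_X)$.

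*Nuisance errors.* In each line below, let $g$ be the best approximation to the nuisance function concerned. The least-squares inequalities and overlap give
$$\begin{aligned}
|\hat\pi_1-\pi_1|^2&\le|g-\pi_1|^2+2\langle e_1,\hat\pi_1-g\rangle,\\
|\hat\rho-\rho|^2&\le|g-\rho|^2+2\langle e_3,\hat\rho-g\rangle,\\
B^{-1}|\hat\mu-\mu|^2&\le|g-\mu|^2+2\langle e_4,\hat\mu-g\rangle-\langle e_3,(\hat\mu-\mu)^2\rangle,\\
B^{-1}|\hat m-m|^2&\le|g-m|^2+2\langle e_2,\hat m-g\rangle+\langle e_1,(\hat m-m)^2\rangle+2|\hat\mu-\mu|\,|\hat m-g|.
\end{aligned}$$
The last two lines use $\rho=A-e_3$ and $1-\pi_1=1-A+e_1$. All errors are bounded by one, so squaring them entrywise does not increase their norm. Apply (6) with small $c$, and Young's inequality in the last line. This gives
$$E|\hat\eta-\eta|^2\le C(\Delta+H/n)\quad\text{for all four nuisance functions.} \tag{7}$$

*The remainder.* Put $w=1/(1-\pi_1)$ and $b=w(1-\rho)/\rho$, with hats denoting fitted versions. Direct expansion of (2) gives
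$$\begin{aligned}
\hat\Psi-\Psi={}&\hat w(\hat m-m)e_1+(\hat w-w)e_2-\frac{\hat w}{\hat\rho}(\hat\mu-\mu)e_3+(\hat b-b)e_4\\
&+\hat w(\pi_1-\hat\pi_1)(\hat m-m)-\frac{\hat w}{\hat\rho}(\rho-\hat\rho)(\hat\mu-\mu).
\end{aligned}$$
The multipliers of $e_1$ and $e_2$ involve only $(f_X,Z_X)$. Thus (6) and (7) bound the sample means of the first four terms. Cauchy–Schwarz and (7) bound the last two. Finally, (2) is Lipschitz in the nuisance values on their clipped ranges, so (7) also bounds $E\,\mathbb P_n(\hat\Psi-\Psi)^2$. ∎

**Proof of Theorem 1.** The estimator is bounded, so we may assume that $p,q$ are large enough for Proposition 1. On the event in that proposition, each nuisance function composed with $\psi_X$ or $(\psi_X,\psi_M)$ has index $\bar\gamma$, by Lemma 1(b). It is therefore within $2\delta_n$ of some $g\in\mathcal N$. The inverses are Lipschitz, so
$$|g-\eta|^2\le C\{\delta_n^2+\mathbb P_n\|Z_X-\nu_X(f_X)\|^2+\mathbb P_n\|Z_M-\nu_M(f_M)\|^2\}.$$
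Clipping $g$ only improves this bound. Off the event, the error of any clipped function is at most one. Lemma 5 thus applies with $\Delta=C(\delta_n^2+1/p+1/q+1/n)$ and $H=CSD\log n$, which proves the risk bound.

By (3), $\sqrt n(\hat\theta-\mathbb P_n\Psi)\to0$ uniformly under the stated growth conditions. The variable $\Psi$ is uniformly bounded and has mean $\theta_0$, so the Berry–Esseen theorem applies. The second bound in Lemma 5 and Chebyshev's inequality show that $\hat\sigma-\sigma_{\rm eff}\to0$ uniformly in probability. This proves (4). ∎

**Proof of Theorem 2.** We treat the covariate block and drop its subscript.

*Reconstruction.* The autoencoder is a least-squares fit over a set of $n\times p$ matrices of log-cardinality at most $p\log\#\mathcal N+nk\log(n+1)$. Approximate each loading by a network that ignores the last $k-\bar p$ inputs, and round the factors to $\Gamma$. This gives a candidate whose entries are within $C\delta_n$ of the signal. Conditional on the factors, the least-squares inequality and Lemma 4 with $N=np$ yield
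$$E\,\frac1n\sum_i|\hat h(\hat y_i)-\phi(f_i)|^2\le C\Big(\delta_n^2+\frac{SD\log n}n+\frac{\log n}p\Big). \tag{8}$$
The indices in $J$ are uniform and independent of the data. Hence the same bound holds for $E\,\mathbb P_n|Z-\phi_J(f)|^2$.

*A few coordinates determine the factors.* Fix distinct $x,x'\in\{0,1/n,\dots,1\}^{\bar p}$. For a uniform index $j$, the variable
$$\{\phi_j(x)-\phi_j(x')\}^2/\|x-x'\|^2$$
lies in $[0,B^2]$ and has mean at least $B^{-2}$. By Hoeffding's inequality, its average over $J$ is below $1/(2B^2)$ with probability at most $\exp\{-K/(2B^8)\}$. Take a union bound over pairs and use the Lipschitz property. For large $n$, with probability at least $1-1/n$,
$$\|x-x'\|\le C\{|\phi_J(x)-\phi_J(x')|+1/n\}\quad\text{for all }x,x'\in[0,1]^{\bar p}. \tag{9}$$

*Regression.* Let $a\in\mathcal N^K$ approximate $\phi_J$ within $2\delta_n$, again ignoring the extra inputs. Let $x_i$ consist of the first $\bar p$ coordinates of $T_a(Z_i)$. The definition of $T_a$ gives
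$$|Z_i-\phi_J(x_i)|\le|Z_i-\phi_J(f_i)|+C\delta_n .$$
By (9), $\|x_i-f_i\|\le C\{|Z_i-\phi_J(f_i)|+\delta_n\}$.

Repeat this for the mediators, and take $g\in\mathcal N$ to approximate each nuisance function in the true coordinates. By (8), Lemma 5 applies with
$$\Delta=C(r_n+p^{-1}\log n+q^{-1}\log n),\qquad H=CKSD\log n .$$
Since $H/n\le Cr_n$, the risk bound follows. Then (4) follows as in Theorem 1. ∎

## E Proof of Theorem 3

**An outcome model.** For $s\in[0,1]$, let $Q_s$ be the law of $(A,Y)$ given by
$$Q_s(1,1)=\frac{1+2s}8,\qquad Q_s(1,0)=\frac14,\qquad Q_s(0,0)=\frac{5-2s}8 .$$
Its treatment probability is $(3+2s)/8$. Its treated mean is $\mu(s)=1-2/(3+2s)$, and $\mu''\le-1/8$.

Let $s$ be the first mediator factor, with $Es=1/2$, and let $(A,Y)$ given $f$ have law $Q_s$. Take $f_X$ uniform and independent of everything else, with each of its coordinates used as a loading at least $\lfloor p/\bar p\rfloor$ times. Then $\pi_1=1/2$, $\mu_{10}$ is constant, and Assumption 3 holds for large $B$. Moreover,
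$$\theta_0=2E\{(1-\rho)\mu\}=2E\mu(s)-\tfrac12. \tag{10}$$

Let $Z$ be any function of $M$. Since $Q_s$ is affine in $s$, the law of $(A,Y)$ given $Z$ is $Q_{\bar s}$, where $\bar s=E(s\mid Z)$. Replacing $f_M$ by $Z$ therefore increases the mediation functional by
$$2E\{\mu(\bar s)-\mu(s)\}\ge\tfrac18E\operatorname{Var}(s\mid Z). \tag{11}$$

**The loadings.** Let $f_M$ be uniform on its cube, and let the errors be standard Gaussian. Put
$$N=\lceil(2kq)^{1/(\bar q+2)}\rceil\ge2,\qquad \ell=\frac1{2\bar qN}.$$
For small $c$, the restriction on $k$ ensures that $4N^{\bar q}\le q$. The *fine* loadings are
$$N^{-1}\cos(2\pi\kappa^\top x),\qquad N^{-1}\sin(2\pi\kappa^\top x),\qquad \kappa\in\{1,\dots,N\}^{\bar q}.$$
Repeat each $b=\lfloor q/(4N^{\bar q})\rfloor$ times. They then occupy between $q/4$ and $q/2$ coordinates. Divide the remaining coordinates as evenly as possible among the *coarse* loadings $\tau(x_1),x_2,\dots,x_{\bar q}$, where
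$$\tau(s)=s-\ell\operatorname{dist}(s/\ell,\mathbb Z).$$
The staircase $\tau$ is constant on the first half of each interval $[j\ell,(j+1)\ell]$.

We check Assumption 2. All loadings are bounded and Lipschitz, uniformly in $N$. If $\|x-x'\|_\infty\ge\ell$, some coarse loading changes by at least $\|x-x'\|_\infty/2$. If $\|x-x'\|_\infty<\ell$, then $|\kappa^\top(x-x')|\le1/2$. Each cosine–sine pair then moves by at least $4|\kappa^\top(x-x')|/N$. The average of $(\kappa^\top v)^2$ over $\kappa$ is at least $(N^2-1)\|v\|^2/12$. Pervasiveness follows in both cases, with a constant depending only on $\bar q$.

For approximation at accuracy $\epsilon\ge1/N$, drop the periodic parts. For $\epsilon<1/N$, the function $\operatorname{dist}(t,\mathbb Z)$ on an interval of length $O(N)$ is computed by composing $O(\log N)$ tent maps (Telgarsky, 2016). Also, $\cos(2\pi t)=\cos\{2\pi\operatorname{dist}(t,\mathbb Z)\}$, and the sine is a shifted cosine. By Lemma 1(a), the loadings have every index, uniformly in $N$.

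**Linear codes miss the fine loadings.** We may assume that the columns of $W$ are orthonormal in the Euclidean sense, since only their span matters. Let $Z=W^\top M$. Let $Z^0$ be the same code with the fine loadings replaced by zero.

By orthogonality of the trigonometric functions, the fine part of the signal has a second-moment matrix of operator norm $b/(2N^2)\le q/(8N^{\bar q+2})$. The Kullback–Leibler divergence between the laws of $(f_M,Z)$ and $(f_M,Z^0)$ is therefore at most
$$\frac{kq}{16N^{\bar q+2}}\le\frac1{32}.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

With probability $1/2$, $s$ lies in a flat piece of $\tau$. Given that piece and $Z^0$, it is uniform on an interval of length $\ell/2$. So every function $t$ satisfies $\Pr\{|s-t(Z^0)|\ge\ell/8\}\ge1/4$, and hence $\Pr\{|s-t(Z)|\ge\ell/8\}\ge1/8$. It follows that $E\operatorname{Var}(s\mid Z)\ge\ell^2/512$. Inequality (11) completes the proof. ∎

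## F Proof of Theorem 4

We use the laws $Q_s$ of Appendix E. In each construction we specify $\bar q$ mediator loadings, repeat each $\lfloor q/\bar q\rfloor$ times, and set the remaining loadings to zero. The covariate block is treated likewise. Unless stated otherwise, factors are independent and uniform, loadings are the coordinate functions, and errors vanish.

**The term $n^{-1/2}$.** Let $A$ be a fair coin and $Y$ be Bernoulli with mean $\theta_0$, independently of each other and of the factors. The two-point lower bound for a Bernoulli mean applies.

**Part (a).** Put $\delta=1/(4\sqrt q)$, and let $\zeta$ be an independent uniform variable on $[-1,1]$. In the first law, $(A,Y)$ has conditional law $Q_s$, and every copy of the first mediator factor $s$ has the same error $\delta\zeta$. Assumption 1 holds because $\delta\sqrt q\le1$. These copies all equal $z=s+\delta\zeta$, and
$$\bar s(z)=E(s\mid z)=\tfrac12\{\max(0,z-\delta)+\min(1,z+\delta)\}.$$

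In the second law there are no errors. The first mediator factor is $(z+\delta)/(1+2\delta)$, with loading $x\mapsto(1+2\delta)x-\delta$, and $(A,Y)$ has conditional law $Q_{\bar s(z)}$. The function $\bar s$ is Lipschitz and is a network of bounded size. A ball of radius $r$ has probability at least $cr^{\bar q+1}$. Hence both laws belong to $\mathcal M_{\rm s}$ for large $B$.

The two observed distributions coincide. By (11), the targets differ by at least $E\operatorname{Var}(s\mid z)/8\ge\delta^2/48$.

For the term $1/p$, use the same construction with $s$ the first covariate factor and $\delta=1/(4\sqrt p)$. Now $\theta_0=E\mu(s)$, and the difference is at least $\delta^2/96$. This proves (a) and gives the last two terms in (5).

**Part (b).** If $\gamma\ge1/2$, the second term in (5) is dominated by the first. So let $\gamma<1/2$, and put $t=\lceil2/\gamma\rceil$ and $\beta=\gamma t\ge2$. Fix a nonzero smooth function $b$, compactly supported in $(0,1)^t$, with $\int b=0$ and $\|b\|_\infty\le1$. For a small constant $c_1\le1/2$, set
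$$m=\lceil n^{1/\{t(2\gamma+1)\}}\rceil,\qquad N=m^t,\qquad a=c_1N^{-\gamma}=c_1m^{-\beta}.$$
For a sign vector $\sigma$ indexed by $\{0,\dots,m-1\}^t$, let $\xi_\sigma(y)=\sum_v\sigma_vb(my-v)$. Let $y,y'$ be disjoint blocks of $t$ coordinates among $x_2,\dots,x_{\bar q}$, and define
$$F(x)=a\,\xi_\sigma(y)\,\xi_{\sigma'}(y').$$

Let $x$ be uniform on $[0,1]^{\bar q}$, and let the proxies reveal $x$ exactly. Define the mediator factors by
$$f_M=(s,x_2,\dots,x_{\bar q}),\qquad s=x_1+x_1(1-x_1)F(x).$$
Let $(A,Y)$ given $f$ have law $Q_s$. Call the resulting law $P_F$, and let $P_0$ correspond to $F=0$. The conditional law of $(A,Y)$ given the factors is the same throughout this submodel.

*Membership in $\mathcal M_{\rm s}$.* For $|v|\le1/2$, the map $x_1\mapsto x_1+x_1(1-x_1)v$ is a bijection of $[0,1]$ with derivative in $[1/2,3/2]$. Its inverse $G(s,v)$ is smooth. The first loading is thus $G(s,F)$, and $f_M$ has density at least $2/3$.

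Since $am^2\le c_1$, the first and second derivatives of $F$ are uniformly bounded. Hence the loadings have Lipschitz gradients and a Lipschitz inverse.

It remains to check their index. The functions $a\xi_\sigma$ lie in a fixed $\beta$-Hölder ball in $t$ variables, so they have index $\gamma$. Also $F=g(a\xi_\sigma,a\xi_{\sigma'})$, where $g(u,v)=[u][v]/a$ and $[\cdot]$ denotes clipping to $[-a,a]$. This bivariate function is $\sqrt2$-Lipschitz, so it has index $1/2>\gamma$. By Lemma 1, the loadings have index $\gamma$.

*Separation.* The variable $F(x)$ is centered and independent of $x_1$. Hence $Es=1/2$, and concavity gives
$$E\mu(s)\le E\mu(x_1)-\tfrac1{16}E\{x_1^2(1-x_1)^2\}\,EF^2 .$$
Since $EF^2=a^2(\int b^2)^2$, equation (10) yields $\theta_0(P_F)\le\theta_0(P_0)-ca^2$ for every choice of signs.

*Indistinguishability.* The likelihood ratio of one observation is $1+F(x)V(x_1,A,Y)$, where $V$ is a fixed bounded function with mean zero under $P_0$. For two alternatives $F,\tilde F$, the $P_0$-expectation of the product of their likelihood ratios is $1+E_0(V^2)\int F\tilde F$.

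Draw all signs independently and uniformly. Then $\int F\tilde F=a^2(\int b^2)^2UU'$, where $U,U'$ are independent averages of $N$ Rademacher variables. Put $\lambda=na^2E_0(V^2)(\int b^2)^2$. Since $na^2\le c_1^2N$, we have $\lambda\le N/2$ for small $c_1$. The chi-squared divergence of the mixture of the laws $P_F^{\otimes n}$ from $P_0^{\otimes n}$ satisfies
$$1+\chi^2\le Ee^{\lambda UU'}\le Ee^{\lambda^2U^2/(2N)}\le(1-\lambda^2/N^2)^{-1/2}\le2/\sqrt3 .$$
The total variation distance is therefore at most $1/2$. Le Cam's inequality bounds the minimax risk below by $ca^2\ge c'n^{-2\gamma/(2\gamma+1)}$. This proves (b), and the four bounds together give (5). ∎
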